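\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{condition}{\bf Assumption}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{problem}{\bf Problem}
\newtheorem{remark}{\bf Remark}
\DeclareMathOperator{\ramp}{ramp}
\DeclareMathOperator{\sat}{sat}

\begin{document}

\title{\Large The Stretched-Exponential Input Cost of Formation Tracking in Directed Chains of Single Integrators with Time-Varying Actuator Faults and Noisy Relative Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the input needed for fault-tolerant formation tracking when absolute state measurements are replaced by noisy relative ones. A leader is followed by a directed chain of $N$ single integrators. Each actuator has an effectiveness in $[\epsilon,1]$, where $0<\epsilon<1$, and each gap is measured with an error of at most $\delta$. Both may vary arbitrarily fast. For a fixed tolerance $E$ with $k\delta<E<(k+1)\delta$, where $k\geq1$ is an integer, the least worst-case input amplitude that keeps all spacing errors ultimately within $E$ is shown to be $\exp(\Theta(N^{1/k}))$. The lower bound holds for every well-posed causal controller, even with unlimited forward communication, known control signs, and a known leader of constant speed. The matching controller uses known uncertainty bounds and a common clock. It needs no communication and tolerates unknown nonidentical signs and float faults. The lower bound also applies to the highest relative derivative of high-order agents when the leader's input is at least of order $N$. Examples show that absolute sensing, exact sensing, full effectiveness, or backward information each reduces the cost to at most a polynomial.
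\end{abstract}

\section{Introduction}
A formation has to keep its shape when its actuators degrade. For nonlinear agents with time-varying loss of effectiveness, float faults, and unknown control signs, Feng and Hu \cite{FH} propose a design for asymptotic formation tracking on any directed graph with a spanning tree. A distributed estimator delivers the leader's state to every follower. Each follower then tracks its estimate with a Nussbaum gain \cite{Nussbaum,Chen}. In this architecture, a fault in one agent never disturbs another. The separation rests on one sensing assumption: every follower measures its own state in the leader's frame. In many formations, an agent measures only the gap to a neighbor, and does so with some error. We ask how far fault tolerance over directed graphs can be extended to this case. Since exact tracking is then impossible, we ask only for spacing errors that are bounded independently of the network size.

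Limits of relative sensing have been studied mainly in two areas. The first is string stability. Lower bounds for linear controllers are given in \cite{Seiler,Middleton,Bamieh}. Farnam and Sarlette \cite{FS} treat nonlinear controllers for double integrators and prove that the worst spacing error grows at least linearly with the length of the chain. Their argument needs identical controllers, a fixed sampling period, and a bounded communication range. They note that arbitrarily fast communication with exact measurements removes the obstruction. The second area is gradient clock synchronization. Fan and Lynch \cite{FL} show that measurement uncertainty can conceal offsets between neighbors, and Lenzen, Locher, and Wattenhofer \cite{LLW} prove that the optimal neighbor offset is logarithmic in the diameter. Further developments include \cite{KO,Lenzen}. For a fixed measurement error, the base of this logarithm grows with the admissible correction rate, so polynomial rates give bounded offsets. A loss of effectiveness behaves differently from clock drift, because the uncertainty it causes grows with the correction applied.

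This paper shows that, on a directed chain, bounded spacing errors remain achievable but require inputs that exceed every polynomial in $N$. The contributions are the following.

\textbf{(a)} For single integrators with a fixed tolerance $E<(k+1)\delta$, every well-posed causal controller with forward information flow needs inputs of size $\exp(\Omega(N^{1/k}))$ (Theorem~\ref{thm:lower}).
\begin{itemize}
\item The controllers may be nonlinear, heterogeneous, time-varying, and arbitrarily fast, and they may relay all their data down the chain without delay. The bounds in \cite{Seiler,Middleton,Bamieh,FS} do not cover this class. Unlike \cite{FS}, we need faults and noise, and we place no bound on their rates of change.
\item Any fixed positive loss of effectiveness suffices. The leader's trajectory may be known to every agent, so no improvement of the leader estimator can help.
\end{itemize}

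\textbf{(b)} For $E>k\delta$, we construct a controller with inputs of size $\exp(O(N^{1/k}))$ (Theorem~\ref{thm:upper}). Each follower uses its own gap measurement, its index, $N$, a common clock, and the uncertainty bounds. The exponent of $N$ is therefore exactly $1/\lfloor E/\delta\rfloor$ whenever $E/\delta>1$ is not an integer.

\textbf{(c)} The lower bound extends to integrators of any order that measure all relative states with noise, provided that the tolerance is imposed on the highest relative derivative and the leader's input is at least $(k+1)N\delta$ (Theorem~\ref{thm:high}).

Several tools come from earlier work. Concealing offsets behind measurement errors on nested segments is the method of \cite{FL,LLW}. Thresholds spaced by the measurement uncertainty appear in \cite{LLW,KO}. Our backlog function is the burstiness measure of Cruz \cite{Cruz}, and hierarchical partitions of a path give $k$-th-root trade-offs for packet buffers in \cite{MPR}. The new steps are a time-halving argument that forces exponential speeds (Lemma~\ref{lem:force}) and a gain schedule that periodically resets them (Lemma~\ref{lem:ladder}).

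Section II states the problem. Section III proves the two bounds, and Section IV treats high-order agents. Section V shows by examples that each hypothesis matters. Section VI concludes.

\section{Preliminaries and Problem Formulation}
\subsection{Notation}
Write $z_+=\max\{z,0\}$, $\ramp(z)=\min\{z_+,1\}$, and $\sat(z)=\ramp(z)-\ramp(-z)$. For integers $a\leq j$, let $(a,j]=\{a+1,\dots,j\}$. A finite set $S$ has cardinality $|S|$ and indicator $1_S$. States are absolutely continuous, and relations involving their derivatives hold almost everywhere. Asymptotic notation refers to $N\to\infty$.

\subsection{Graph Theory}
The leader is node $0$, and the graph is the directed chain $0\to1\to\cdots\to N$. It is the simplest graph with a spanning tree rooted at the leader. Information can travel any distance along the edges, but not against them. The results carry over to a directed tree of depth $N$: apply the lower bound to a longest branch, and let an agent at depth $i$ use the controller of follower $i$.

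\subsection{Problem Formulation}
For $i=1,\dots,N$, follower $i$ has a scalar state governed by
\begin{equation}
\dot x_i=g_iu_{ai},\qquad u_{ai}=\phi_i(t)u_i+\psi_i(t), \label{eq:plant}
\end{equation}
where $u_i$ is the commanded input, $g_i\in\{-1,1\}$ is an unknown sign, $\phi_i$ is the effectiveness, and $\psi_i$ is a float fault. Constant formation offsets are absorbed into the states. Follower $i$ measures
\begin{equation}
y_i=e_i+n_i(t),\qquad e_i=x_{i-1}-x_i . \label{eq:meas}
\end{equation}

\begin{condition}\label{as:data}
For known constants $0<\epsilon<1$, $D\geq0$, $\delta>0$, and $v>0$, the admissible faults and noises are the measurable functions with $\epsilon\leq\phi_i(t)\leq1$, $|\psi_i(t)|\leq D$, and $|n_i(t)|\leq\delta$ for all $t$. The leader satisfies $|\dot x_0|\leq v$.
\end{condition}

A \emph{run} is a closed-loop solution on $[0,\infty)$ together with its inputs, faults, and noises.

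\begin{condition}\label{as:ctrl}
(a) The input $u_i$ is generated causally from $y_1,\dots,y_i$. It may also depend on time and on the leader's trajectory.
(b) Let $0\leq a\leq N$ and $s\geq0$. Given a closed-loop solution up to time $s$ and a continuation of agents $0,\dots,a$ to $[0,\infty)$, the other followers can be continued to a run under any admissible choice of their faults and noises on $[s,\infty)$.
\end{condition}

Part (b) is well-posedness of the cascade. Part (a) is used as follows. Suppose that the states, faults, and noises of followers $1,\dots,a$ are altered so that \eqref{eq:plant}, \eqref{eq:meas}, and Assumption~\ref{as:data} still hold with the same $u_i$ and $y_i$. Then the altered signals again form a closed-loop solution for these followers.

\begin{problem}\label{prob}
Given $E>0$, find a controller satisfying Assumption~\ref{as:ctrl} such that every run with $\max_i|e_i(0)|\leq E$ obeys
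\begin{equation}
\limsup_{t\to\infty}|e_i(t)|\leq E,\quad \sup_{t\geq0}|u_i(t)|\leq U,\quad 1\leq i\leq N.
\end{equation}
Let $U^*(N,E)$ be the infimum of the feasible values of $U$.
\end{problem}

\begin{remark}
Model \eqref{eq:plant} is the first-order case of the model in \cite{FH}, without its uncertain nonlinearity. The essential change is that \eqref{eq:meas} replaces the measurement of $x_i$. Our bounds limit the extension of \cite{FH} to relative sensing and do not contradict it.
\end{remark}

We use two standard facts about absolutely continuous functions.

\begin{lemma}\label{lem:ac}
Let $z$ be absolutely continuous on $[s,t]$.
(a) If $z(s)\leq A$ and $\dot z\leq0$ wherever $z>A$, then $z\leq A$.
(b) The running maximum $\bar z(\tau)=\max_{[s,\tau]}z$ is absolutely continuous. It satisfies $\dot{\bar z}=\dot z$ on $\{\bar z=z\}$ and $\dot{\bar z}=0$ elsewhere.
\end{lemma}

\section{Main Result}
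We first prove the lower bound and then construct a controller that matches it. Outside the statements of theorems and corollaries, we take $\delta=1$ in this section and the next. This amounts to dividing all states, inputs, float faults, and noises by $\delta$.

\subsection{A Lower Bound for All Causal Controllers}
Call a run \emph{plain} if $x_0(t)=vt$ and every follower has $g_i=1$, $\psi_i\equiv0$, and $x_i(0)=0$.

\begin{theorem}\label{thm:lower}
Let Assumptions~\ref{as:data} and~\ref{as:ctrl} hold, let $k\geq1$ be an integer, and let $0<E<(k+1)\delta$. Suppose that in every plain run, for every $i$, we have $\limsup_{t\to\infty}|e_i(t)|\leq E$ and $|u_i(t)|\leq U$ for all sufficiently large $t$. Then
\begin{equation}
\log_2\frac{2NU}{v}\geq
\frac{(1-\epsilon)^2\,(k+1-E/\delta)^4}{2^{17}(k+1)^6}\,N^{1/k}. \label{eq:lower}
\end{equation}
\end{theorem}

All runs in this subsection are plain. An \emph{$(a,s)$-variant} of a run is a run with the same signals for agents $0,\dots,a$ at all times and for all agents on $[0,s)$. By continuity, all states also agree at time $s$. The proof rests on two lemmas under the following hypothesis.

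\medskip
\noindent\textbf{(H)} There are a run, a time $t_0$, and constants $K\geq1$ and $U\geq v$ with this property. Let $\mathcal R$ be the set of runs that agree with that run on $[0,t_0)$. Then every run in $\mathcal R$ satisfies $|e_i|\leq K$ and $|\dot x_i|\leq U$ for all $i$ on $I=[t_0,t_0+N/v]$.
\medskip

Fix $0<\gamma\leq1/2$ and set
\begin{gather*}
\eta=1-\epsilon,\qquad \nu=1-\gamma,\qquad h=2-2\gamma,\\
J=\Big\lfloor\log_2\frac{2NU}{v}\Big\rfloor,\qquad
X_0=\frac{6K}{\gamma\eta},\qquad
\Lambda=\frac{70KJ}{\gamma^3\eta}.
\end{gather*}
The first lemma says that, once a segment has moved far enough, any subset of its gaps may have been widened by $h$ without any effect on the measurements.

\begin{lemma}\label{lem:hide}
Assume (H). Let $B=(a,a+M]$ be a set of followers and $[s,s_1]\subseteq I$. Suppose that a run in $\mathcal R$ has $\phi_j=1$ and $n_j=\nu$ on $[s,\infty)$ for $j\in B$, and that $x_a(s_1)-x_a(s)\geq X_0M$. Then, for every $S\subseteq B$, it has an $(a,s)$-variant $x^S$ with the same $u_j$ and $y_j$ for $j\in B$ such that, on $[s_1,\infty)$ and for $j\in B$,
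\begin{equation}
x_j^S=x_j-h\,|S\cap(a,j]|,\qquad n_j^S=\nu-h1_S(j). \label{eq:hide}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $Y=4KM/(\gamma\eta)$. For $a\leq j\leq a+M$, put $p_j=0$ before time $s$, and afterwards
\[
p_j(\tau)=\min\Big\{1,\ \frac1Y\max_{s\leq\tau'\leq\tau}\big(x_j(\tau')-x_j(s)\big)\Big\}.
\]
By (H), the displacements of adjacent agents since time $s$ differ by at most $2K$ on $[s,s_1]$. Hence $|p_j-p_{j-1}|\leq2K/Y$ there. Since $X_0M-2KM\geq Y$, we also have $p_j=1$ on $[s_1,\infty)$.

Let $c_j=h|S\cap(a,j]|\leq2M$ and $x_j^S=x_j-c_jp_j$. By Lemma~\ref{lem:ac}(b), $\dot p_j=\iota_j\dot x_j/Y$ for a measurable $\iota_j$ with values in $\{0,1\}$. Thus, after time $s$, $\dot x_j^S=\phi_j^Su_j$ with $\phi_j^S=1-\iota_jc_j/Y\in[\epsilon,1]$. Moreover,
\[
e_j^S-e_j=h1_S(j)p_j+c_{j-1}(p_j-p_{j-1}),
\]
and the last term has modulus at most $4KM/Y\leq\gamma$. The noise $n_j^S=\nu-(e_j^S-e_j)$ therefore lies in $[\nu-h-\gamma,\nu+\gamma]=[-1,1]$ and reproduces $y_j$. Assumption~\ref{as:ctrl} completes these signals to a run.
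\end{IEEEproof}

Next, we measure how closely some later agent can be forced to follow a given motion. For $\theta\in\mathbb R$ and $X\geq1$, define the following property.

\medskip
\noindent$\boldsymbol{F(\theta,X)}$\textbf{:} Take any run in $\mathcal R$, any index $a$ with $0\leq a\leq N-X$, and any $[s,t]\subseteq I$ with $x_a(t)-x_a(s)\geq X$. Then there are an $(a,s)$-variant, an integer $1\leq d\leq X$, and a time $\tau\in[s,t]$ such that, in the variant,
\begin{equation}
x_{a+d}(\tau)\geq x_a(t)-\theta d. \label{eq:F}
\end{equation}

The slope $\theta$ can be lowered by almost the full width of the noise interval. The price is a factor in $X$ that is only logarithmic in $U$.

\begin{lemma}\label{lem:force}
Assume (H). Then $F(K-h,X_0)$ holds. Moreover, if $\theta\leq K$ and $F(\theta,X)$ holds, then so does $F(\theta-h+2\gamma,\Lambda X)$.
\end{lemma}

\begin{IEEEproof}
For the first claim, take a variant with $\phi_{a+1}=1$ and $n_{a+1}=\nu$ on $[s,\infty)$. Lemma~\ref{lem:hide} with $M=1$, $s_1=t$, and $S=B$ gives a run in $\mathcal R$ whose gap at time $t$ is $e_{a+1}(t)+h$. Hence $e_{a+1}(t)\leq K-h$, which is \eqref{eq:F} with $d=1$.

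For the second claim, suppose that $F(\theta-h+2\gamma,\Lambda X)$ fails for some run, index $a$, and interval $[s,t]$. Let $M=\lceil6JX/\gamma^2\rceil$ and $B=(a,a+M]$. Then $X\leq M\leq7JX/\gamma^2\leq\Lambda X$. Consequently, every $(a,s)$-variant satisfies
\begin{equation}
x_j(\tau)<x_a(t)-(\theta-h+2\gamma)(j-a) \label{eq:fail}
\end{equation}
for all $j\in B$ and $\tau\in[s,t]$. We derive a contradiction in four steps.

\textbf{Step (i): set up the construction.}
Pass to a variant with $\phi_j=1$ and $n_j=\nu$ on $[s,\infty)$ for $j\in B$. Since $\Lambda X\geq X_0M+4KM$, there is $s_1\in[s,t]$ with
\begin{equation}
x_a(s_1)-x_a(s)=X_0M,\quad x_a(t)-x_a(s_1)\geq4KM. \label{eq:s1}
\end{equation}
Let $x^S$, $S\subseteq B$, be the runs given by Lemma~\ref{lem:hide}.

A \emph{configuration} consists of an $(a,s_1)$-variant $x$ of $x^B$, an index $a\leq i\leq a+M$, a set $S\subseteq(a,i]$, and a window $[\alpha,\beta]\subseteq[s_1,t]$, subject to
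\begin{equation}
n_j=\nu-h\ \text{ on }[s_1,\infty)\quad\text{for all }j\in B\setminus S. \label{eq:passive}
\end{equation}
Thus the widening of every gap outside $S$ is still concealed. For $a\leq j\leq a+M$, define
\[
\zeta_j(\tau)=x_j(\tau)-x_a(t)+(\theta+\gamma)(j-a)-h|S\cap(a,j]|,
\]
and put
\[
R(\tau)=\max_{i\leq j\leq a+M}\zeta_j(\tau),\quad H=\zeta_i(\beta),\quad G=H-R(\alpha).
\]
In every configuration,
\begin{equation}
x_i(\beta)-x_i(\alpha)\geq G. \label{eq:lead}
\end{equation}
Start from $x=x^B$, $i=a$, $S=\emptyset$, and $[\alpha,\beta]=[s_1,t]$. Then $H=0$. By (H) and \eqref{eq:s1}, $R(s_1)\leq-4KM+(2K+1)M\leq-X$, so $G\geq X$.

\textbf{Step (ii): bound the index by $H$.}
We claim that every configuration with $i>a$ satisfies
\begin{equation}
H<-\gamma(i-a). \label{eq:ceiling}
\end{equation}
For $j\in B$, let $x'_j$ follow $x^S$ before time $s_1$, with the faults and noises of $x^S$. From $s_1$ on, let
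\[
x'_j=x_j+h\,|(a,j]\setminus S|,\qquad n'_j=n_j+h1_{B\setminus S}(j),
\]
with the faults of the configuration's run. By \eqref{eq:hide}, $x'_j$ is continuous at $s_1$. By \eqref{eq:passive}, $n'_j$ is admissible. The inputs and measurements on $B$ are those of the configuration's run at all times. Hence $x'$ extends to an $(a,s)$-variant and obeys \eqref{eq:fail}. Since
\[
H=x'_i(\beta)-x_a(t)+(\theta-h+\gamma)(i-a),
\]
the claim follows.

\textbf{Step (iii): define two moves that preserve $G\geq X$.}

\emph{Move A} applies if $X\leq G<2X$ and $i+X\leq a+M$. By \eqref{eq:lead} and $F(\theta,X)$, there are an $(i,\alpha)$-variant, an integer $1\leq d\leq X$, and $\beta'\in[\alpha,\beta]$ with $x_{i+d}(\beta')\geq x_i(\beta)-\theta d$. Take a further $(i+d,\alpha)$-variant in which all later followers have noise $\nu-h$ on $[\alpha,\infty)$. The new configuration consists of this run, the index $i+d$, the set $S\cup(i,i+d]$, and the window $[\alpha,\beta']$. It satisfies \eqref{eq:passive}. The states at time $\alpha$ are unchanged, so $R(\alpha)$ falls by at least $hd$. Meanwhile $H$ falls by at most $(h-\gamma)d\leq2d$. Therefore $G$ grows by at least $\gamma d$.

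\emph{Move B} applies if $G\geq2X$. The function $R$ is continuous, with $R(\alpha)\leq H-2X$ and $R(\beta)\geq H$. For $l=0,1,2$, let $\tau_l$ be the first time in $[\alpha,\beta]$ at which $R=H-2X+lX$. The new window $[\alpha',\beta']$ is the shorter of $[\tau_0,\tau_1]$ and $[\tau_1,\tau_2]$. The new index is one that attains $R(\beta')$. The run and $S$ are unchanged. The new $G$ is at least $X$, and $H$ falls by at most $X$. The window length is at least halved.

\textbf{Step (iv): iterate.}
A \emph{round} applies Move A until $G\geq2X$ and then applies Move B once. Within a round, the values of $d$ sum to at most $X/\gamma+X$. Hence $H$ falls by at most $2(X/\gamma+X)+X\leq5X/\gamma$ per round. At every stage of the first $J$ rounds, we thus have $H\geq-5JX/\gamma$. By \eqref{eq:ceiling}, $i-a\leq5JX/\gamma^2$, so the condition $i+X\leq a+M$ never fails.

All $J$ rounds can therefore be completed. The final window has length at most $2^{-J}N/v<1/U$. By \eqref{eq:lead}, some agent moves at least $X\geq1$ during this window. This contradicts (H).
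\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Let $K=(E+k+1)/2$, so that $E<K<k+1$ and $K\geq1$.

\textbf{Step (i): verify (H).}
Follower $1$ keeps up with the leader, so $U\geq v$. We claim that, for some run and some $t_0$, all runs that agree with it on $[0,t_0)$ satisfy $|e_i(t)|\leq K$ and $|u_i(t)|\leq U$ for all $i$ and all $t\geq t_0$. Otherwise, every finite history has a continuation that violates one of these bounds. Keep that continuation until one time unit after the violation, and repeat. By causality, the nested histories define a run. It has violations at arbitrarily late times, contrary to the hypothesis.

\textbf{Step (ii): lower the slope $k$ times.}
Take
\[
\gamma=\frac{k+1-K}{2k+2}=\frac{k+1-E}{4k+4}.
\]
Lemma~\ref{lem:force} yields $F(\theta,X_0\Lambda^k)$ with
\[
\theta=K-2(k+1)+(4k+2)\gamma<-K.
\]
Suppose that $X_0\Lambda^k\leq N$. The leader moves a distance $N$ during $I$, so we may take $a=0$ and $[s,t]=I$. This gives a run in $\mathcal R$ with $x_d(\tau)>x_0(t)+Kd\geq x_0(\tau)+Kd$, contrary to (H). Hence $X_0\Lambda^k>N$. Since $X_0\geq1$, we obtain $X_0\Lambda>N^{1/k}$, that is,
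\[
J>\frac{\gamma^4\eta^2}{420K^2}N^{1/k}.
\]
Now \eqref{eq:lower} follows from $K<k+1$ and $420\cdot4^4<2^{17}$.
\end{IEEEproof}

\subsection{A Matching Fault-Tolerant Controller}
Let $\bar v=v+2D$.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:data} hold, let $k\geq1$ be an integer, and let $E>k\delta$. Then Problem~\ref{prob} is solvable with
\begin{equation}
\ln\frac{U}{\bar v}\leq Ck\big(N^{1/k}+\ln N+k\big), \label{eq:upper}
\end{equation}
where $C$ depends only on $\epsilon$ and $E/(k\delta)$. Follower $i$ uses only $y_i$, its index, a common clock, and the constants $N,k,E,\epsilon,\delta,v,D$.
\end{theorem}

The feedback is a staircase with $k$ steps, called layers. With one layer, a weakened follower must be able to outrun a healthy predecessor, so the step heights grow geometrically along the chain. With several layers, each layer slows the fastest motions down at regularly spaced agents. The layer above can restart its geometric growth at those agents. In this way, each layer needs only about $N^{1/k}$ multiplications by a constant.

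\textit{\underline{\textbf{Constants}}}: set
\begin{gather*}
\sigma=\frac Ek-1,\quad w=2+\sigma,\quad c=\frac{\sigma}{2w},\quad
\kappa=\frac{c\sigma}{6w},\\
\rho=\frac{4(1+c)}{c\epsilon},\quad T=\frac{\sigma}{4\bar v},\quad
E_0=E+\frac{10}{\epsilon}+\sigma,\\
b_*=\frac{\bar v+2E_0N/T}{\epsilon},\quad V_0=b_*+\bar v,\quad E'=E-\frac\sigma2 .
\end{gather*}
Note that $c<1/2$ and $\kappa<1$. Let $q_*$ be the least positive integer with
\begin{equation}
(1-\kappa/2)^{q_*}(\sigma/3+w)\leq\sigma/3. \label{eq:qstar}
\end{equation}
The thresholds are $\lambda_j=-E'+w+j(w+\sigma)$ for $0\leq j\leq k-1$. They satisfy $\lambda_0-w=-E'$ and $\lambda_{k-1}=E'$.

\textit{\underline{\textbf{Gain Schedule}}}: let $L=\lceil N^{1/k}\rceil$. For layer $j$, split $\{1,\dots,L^k\}$ into consecutive \emph{groups} of size $L^{k-j}$. Split each group into $L$ consecutive \emph{blocks} of size $\ell_0=L^{k-j-1}$, numbered $\mu=0,\dots,L-1$. Split each block into consecutive \emph{zones}, numbered $q=0,1,\dots$, whose sizes $d_q$ are given by
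\[
d_q=\max\{1,\lfloor\kappa\ell_q\rfloor\},\qquad \ell_{q+1}=\ell_q-d_q,
\]
until no agent remains. Since $\ell_{q+1}\leq(1-\kappa/2)\ell_q$, a block has at most $Z=\lceil1+(2k/\kappa)\ln L\rceil$ zones. Indices above $N$ are ignored.

A follower $i$ in zone $q$ of block $\mu$ receives the \emph{grade} $p_{i,j}=\mu q_*+q$. With $P=Lq_*+Z$, we have $p_{i,j}+1\leq P$. Define
\begin{gather}
V_j=V_0\rho^{jP},\qquad b_{i,j}=3V_j\rho^{p_{i,j}}/\epsilon, \notag\\
f_i(y)=\max_{0\leq j<k}b_{i,j}\,\chi(y-\lambda_j), \label{eq:law}
\end{gather}
where $\chi(z)=\ramp(1+(z+1)/\sigma)$. Then $V_j\leq b_{i,j}\leq V_{j+1}$.

\textit{\underline{\textbf{Fault-Tolerant Controller}}}: an initial test identifies the signs. On $[0,1/\bar v)$, the odd followers apply $u_i=4\bar v/\epsilon$ and the even followers apply zero. On $[1/\bar v,2/\bar v)$, they exchange roles. Each follower takes $\hat g_i$ to be minus the sign of the change in $y_i$ over its own test.

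Afterwards, $u_i=\hat g_i\tilde u_i$, and forward and backward phases of length $T$ alternate, starting with a forward phase. A forward phase is divided into $N$ equal slots, assigned to followers $N,N-1,\dots,1$ in this order. Follower $i$ applies
\begin{equation}
\tilde u_i=\begin{cases}
0,&\text{before its slot},\\
b_*\chi(y_i-\lambda_0),&\text{during its slot},\\
f_i(y_i),&\text{after its slot}.
\end{cases} \label{eq:phase}
\end{equation}
A backward phase uses the same rule with $(y_i,\tilde u_i)$ replaced by $(-y_i,-\tilde u_i)$. The feedback is bounded and Lipschitz between fixed switching times, so Assumption~\ref{as:ctrl} holds.

Whatever the noise, $\chi(y_i-\lambda_j)=1$ if $e_i\geq\lambda_j$, and $\chi(y_i-\lambda_j)=0$ if $e_i\leq\lambda_j-w$. Recall that $D\leq V_0$. Thus, whenever $\hat g_i=g_i$ and $\tilde u_i=f_i(y_i)$,
\begin{subequations}\label{eq:P}
\begin{align}
e_i>\lambda_j&\ \Longrightarrow\ \dot x_i\geq2V_j\rho^{p_{i,j}}, \label{eq:P1}\\
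e_i<\lambda_j+\sigma&\ \Longrightarrow\ \dot x_i\leq4V_j\rho^{p_{i,j}}/\epsilon, \label{eq:P2}\\
e_i<\lambda_j-w&\ \Longrightarrow\ \dot x_i\leq V_j. \label{eq:P3}
\end{align}
\end{subequations}
For \eqref{eq:P2}, the terms of \eqref{eq:law} above layer $j$ vanish because $\lambda_j+\sigma=\lambda_{j+1}-w$. For $j\geq1$, \eqref{eq:P3} follows from \eqref{eq:P2} for layer $j-1$. For $j=0$, it holds because the input vanishes.

\begin{lemma}\label{lem:ladder}
Let $\dot x_0\leq V_0$ on $[T_0,T_1]$. Suppose that each follower $i$ has a time $t_i\in[T_0,T_1]$ such that $\dot x_i\leq V_0$ on $[T_0,t_i]$, $e_i(t_i)\leq\lambda_0$, and \eqref{eq:P} holds on $[t_i,T_1]$ for all layers. Then $e_i\leq\lambda_{k-1}$ on $[t_i,T_1]$ for all $i$.
\end{lemma}

\begin{IEEEproof}
The proof has four steps.

\textbf{Step (i): a backlog inequality.}
For $r\geq V_0$, let
\[
Q_i^r(t)=\max_{T_0\leq s\leq t}\big[x_i(t)-x_i(s)-r(t-s)\big]\geq0.
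\]
This function is nonincreasing in $r$ and, for a follower, vanishes on $[T_0,t_i]$. By Lemma~\ref{lem:ac}(b), $\dot Q_i^r=\dot x_i-r$ wherever $Q_i^r>0$. Also, $Q_i^r\equiv0$ if and only if $\dot x_i\leq r$.

We claim that, for $V_0\leq r\leq V_j\rho^{p_{i,j}}$ and $t\in[t_i,T_1]$,
\begin{equation}
Q_i^r(t)\leq Q_{i-1}^r(t)+\lambda_j-e_i(t). \label{eq:back}
\end{equation}
The maximum defining $Q_i^r(t)$ is attained at some $s\geq t_i$, since $\dot x_i\leq r$ before $t_i$. We have $e_i(s)\leq\lambda_j$. For $s=t_i$, this is a hypothesis. For $s>t_i$, its failure would give $\dot x_i>r$ just before $s$ by \eqref{eq:P1}, and an earlier time would give a larger value. Substituting $x_i=x_{i-1}-e_i$ now proves \eqref{eq:back}.

\textbf{Step (ii): propagation through a zone.}
Fix a layer $j$ and write $r_p=V_j\rho^p$. Call agent $i$ \emph{$(p,A)$-regular} if $Q_i^{r_p}\leq A$ on $[T_0,T_1]$. This property persists when $p$ or $A$ increases. Suppose that agent $a$ is $(p,A)$-regular. We prove three rules.
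\begin{enumerate}
\item[(R1)] If follower $a+1$ has grade at least $p$, it is $(p,A+w)$-regular.
\item[(R2)] If follower $a+1$ has grade $p$, it is $(p+1,(A-\sigma)_+)$-regular.
\item[(R3)] If $j\leq k-2$, $d\leq cA/(2w)$, and followers $a+1,\dots,a+d$ have grade $p$, then follower $a+d$ is $(p+1,A-\sigma d/3)$-regular.
\end{enumerate}
Each rule follows from Lemma~\ref{lem:ac}(a), applied from the time $t_i$ at which the backlogs of the follower in question vanish.

For (R1), let $i=a+1$. Where $Q_i^{r_p}>A+w$, \eqref{eq:back} gives $e_i<\lambda_j-w$. Then $\dot Q_i^{r_p}\leq V_j-r_p\leq0$ by \eqref{eq:P3}.

For (R2), where $Q_i^{r_{p+1}}>(A-\sigma)_+$, we have $Q_i^{r_p}>A-\sigma$. Hence $e_i<\lambda_j+\sigma$ by \eqref{eq:back}, and $\dot Q_i^{r_{p+1}}\leq4r_p/\epsilon-r_{p+1}\leq0$ by \eqref{eq:P2}.

For (R3), define for $0\leq l\leq d$
\[
\Psi_l=Q_{a+l}^{r_p}+cQ_{a+l}^{r_{p+1}},\qquad W_l=(1+c)A-\sigma l/2.
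\]
We show by induction that $\Psi_l\leq W_l$. This is clear for $l=0$. Let $l\geq1$ and $i=a+l$. Apply \eqref{eq:back} to layer $j$ with rate $r_p$, and to layer $j+1$ with rate $r_{p+1}\leq V_{j+1}$. This gives
\[
\Psi_l\leq W_{l-1}+(\lambda_j-e_i)+c(\lambda_j+\sigma+w-e_i).
\]
If $e_i\geq\lambda_j+\sigma$, the right side is at most $W_{l-1}-\sigma+cw=W_l$. Moreover, (R1) and the bound on $d$ give $Q_i^{r_p}\leq A+wl\leq W_l$. Therefore, wherever $\Psi_l>W_l$, we have $e_i<\lambda_j+\sigma$ and $Q_i^{r_p}\geq Q_i^{r_{p+1}}>0$. There, by \eqref{eq:P2},
\[
\dot\Psi_l\leq(1+c)\,4r_p/\epsilon-cr_{p+1}=0.
\]
This completes the induction. Finally, $(1+c)Q_{a+d}^{r_{p+1}}\leq\Psi_d\leq W_d$ and $c<1/2$ give (R3).

\textbf{Step (iii): propagation through a block.}
Suppose that the agent preceding block $\mu$ is $(\mu q_*,\ell_0\sigma/3)$-regular. We claim that the agent preceding zone $q$ is $(\mu q_*+q,\ell_q\sigma/3)$-regular. To pass a zone with $d_q=1$, use (R2). If $d_q\geq2$, then $\ell_0\geq2$, so $j\leq k-2$. In that case $d_q\leq\kappa\ell_q=c(\ell_q\sigma/3)/(2w)$, and (R3) applies.

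If the block has $Z'$ zones, its last agent is thus $(\mu q_*+Z',0)$-regular. In particular,
\begin{equation}
\dot x_i\leq V_{j+1}\quad\text{for the last agent $i$ of the block}. \label{eq:reset}
\end{equation}
This agent is also $((\mu+1)q_*,\ell_0\sigma/3)$-regular. For $Z'\leq q_*$, this is immediate. Otherwise, the agent preceding zone $q_*$ is $((\mu+1)q_*,\ell_{q_*}\sigma/3)$-regular, and the remaining $\ell_{q_*}$ followers have grades at least $(\mu+1)q_*$. By (R1) and \eqref{eq:qstar}, the last agent's backlog at that rate is at most $\ell_{q_*}(\sigma/3+w)\leq\ell_0\sigma/3$. The hypothesis of this step therefore passes to the next block of the group.

\textbf{Step (iv): induction on the layers.}
We claim that the agent preceding each group of layer $j$ satisfies $\dot x\leq V_j$. For $j=0$, this agent is the leader. If the claim holds for $j$, that agent is $(0,0)$-regular, so Step (iii) applies to the blocks of the group in turn. These blocks are the groups of layer $j+1$, and \eqref{eq:reset} gives the claim for $j+1$.

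In layer $k-1$, each block is a single follower $i$ of grade $\mu q_*$, and $Z'=1\leq q_*$. Its predecessor is therefore $(\mu q_*,0)$-regular. With $r=V_{k-1}\rho^{\mu q_*}$, \eqref{eq:back} gives $0\leq Q_i^r\leq\lambda_{k-1}-e_i$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
The leader's motion and the float faults together contribute at most $\bar v$ to any $|\dot e_i|$.

\textbf{Step (i): the sign test.}
During the test of follower $i$, its predecessor is the leader or has zero input. The change in $y_i$ is thus within $1+2=3$ of $-g_i\int\phi_iu_i$, and $4\leq\int\phi_iu_i\leq4/\epsilon$. Hence $\hat g_i=g_i$. After both tests, $|e_i|\leq E+8/\epsilon+2\leq E_0-\sigma$.

\textbf{Step (ii): one forward phase.}
Let the phase be $[T_0,T_1]$, and suppose that $|e_i(T_0)|\leq E_0-\sigma/4$ for all $i$. Let $t_i$ be the end of the slot of follower $i$. Until $t_i$, its predecessor is the leader or has zero input. Hence $e_i\leq e_i(T_0)+\sigma/4\leq E_0$ on $[T_0,t_i]$. During the slot, $e_i>\lambda_0$ implies $\dot e_i\leq\bar v-\epsilon b_*=-2E_0N/T$. Since $\lambda_0\geq-E_0$, it follows that $e_i(t_i)\leq\lambda_0$. Also, $\dot x_i\leq V_0$ before $t_i$. Lemma~\ref{lem:ladder} now gives $e_i\leq E'$ on $[t_i,T_1]$.

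All $\tilde u_i$ are nonnegative in this phase, and $\tilde u_i=0$ when $e_i\leq-E'$. In the latter case, $\dot e_i\geq-\bar v$. Altogether, $e_i(T_1)\leq E'$, and throughout the phase
\[
\min\{e_i(T_0),-E'\}-\frac\sigma4\leq e_i\leq\max\Big\{e_i(T_0)+\frac\sigma4,E'\Big\}.
\]
The same statements hold for $-e_i$ in a backward phase.

\textbf{Step (iii): alternation.}
The first forward phase ends with $e_i\in[-E_0+3\sigma/4,E']$. The first backward phase then ends with $e_i\in[-E',E'+\sigma/4]$. By induction, each later forward phase ends with $e_i\in[-E'-\sigma/4,E']$, and each later backward phase ends with $e_i\in[-E',E'+\sigma/4]$. During all these later phases, $|e_i|\leq E'+\sigma/2=E$.

All inputs are bounded by $U=V_k=V_0\rho^{kP}$, since $4\bar v/\epsilon\leq b_*\leq V_0$. From $L\leq2N^{1/k}$ we get $P=O(N^{1/k}+\ln N+k)$. Also, $\ln(V_0/\bar v)=O(1+\ln N+\ln k)$. The implied constants and $\rho$ depend only on $\epsilon$ and $\sigma$, which proves \eqref{eq:upper}.
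\end{IEEEproof}

\subsection{The Optimal Trade-off}
\begin{corollary}\label{cor}
Fix $\epsilon,\delta,v,D$ as in Assumption~\ref{as:data}.

(a) For fixed $E$ with $k\delta<E<(k+1)\delta$, where $k\geq1$ is an integer,
\[
\ln\big(U^*(N,E)/v\big)=\Theta(N^{1/k}).
\]

(b) Fix $p\geq2$ and allow $U=\bar v\exp((\ln N)^p)$. The infimum of the tolerances for which Problem~\ref{prob} is solvable is $\Theta(\delta\ln N/\ln\ln N)$.
\end{corollary}

\begin{IEEEproof}
Part (a) combines Theorems~\ref{thm:lower} and~\ref{thm:upper}. For (b), let $E$ be feasible and take $k=\lceil E/\delta\rceil$ in \eqref{eq:lower}. This gives $N^{1/k}=O((k+1)^6(\ln N)^p)$. Hence either $k\geq\ln N$ or $(\ln N)/k=O(\ln\ln N)$. Conversely, take $k=\lceil\ln N/\ln\ln N\rceil$ and $E=2k\delta$. Then $N^{1/k}\leq\ln N$, and the right side of \eqref{eq:upper} is $O((\ln N)^2/\ln\ln N)$.
\end{IEEEproof}

\begin{remark}
These are results on growth in $N$. The constants in the two bounds are far apart, and the controller, which keeps the chain sweeping back and forth, serves to prove tightness. At $E=k\delta$ with $k\geq2$, we obtain only that $\ln(U^*/v)$ lies between the orders $N^{1/k}$ and $N^{1/(k-1)}$.
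\end{remark}

\section{Application to High-Order Agents}
The agents in \cite{FH} have arbitrary order $m$, and the leader's input may have any finite bound. Consider the special case
\begin{equation}
x_i^{(m)}=\phi_i(t)u_i,\qquad x_0^{(m)}=v,\qquad m\geq2, \label{eq:high}
\end{equation}
with zero initial states and $\epsilon\leq\phi_i\leq1$. Follower $i$ measures $y_{i,l}=e_i^{(l)}+n_{i,l}$ for $0\leq l\leq m-1$, where $|n_{i,l}|\leq\delta$. The additional channels could reveal a concealed error in $e_i^{(m-1)}$ through its integrals. They cannot do so quickly enough when the leader's input is large.

\begin{theorem}\label{thm:high}
Consider \eqref{eq:high} with a controller that satisfies Assumption~\ref{as:ctrl}, and that still satisfies it when the channels $l\leq m-2$ are fed prescribed polynomials from some time on. Let $k\geq1$ be an integer, $0<E<(k+1)\delta$, and $v\geq(k+1)N\delta$. Suppose that in every run, for every $i$, we have $\limsup_{t\to\infty}|e_i^{(m-1)}(t)|\leq E$ and $|u_i(t)|\leq U$ for all sufficiently large $t$. Then \eqref{eq:lower} holds.
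\end{theorem}

\begin{IEEEproof}
Let $K=(E+k+1)/2$. As in Step (i) of the proof of Theorem~\ref{thm:lower}, $U\geq v$, and there is a history up to some time $t_0$ all of whose continuations satisfy $|e_i^{(m-1)}|\leq K$ and $|u_i|\leq U$. Let $\pi_i$ be the Taylor polynomial of $e_i$ of degree $m-2$ at $t_0$. Form an auxiliary loop in which, from $t_0$ on, channel $l\leq m-2$ of follower $i$ receives $\pi_i^{(l)}$. In this loop, the variables $x_i^{(m-1)}$ form a first-order chain with measurements $y_{i,m-1}$, and Assumption~\ref{as:ctrl} holds.

Take any auxiliary run with the chosen history. Let $t_*$ be the largest time in $I=[t_0,t_0+N/v]$ such that $\max_i|e_i^{(m-1)}|\leq k+1$ on $[t_0,t_*]$. On this interval, Taylor's theorem gives
\[
|e_i^{(l)}-\pi_i^{(l)}|\leq(k+1)(N/v)^{m-1-l}\leq1,\quad l\leq m-2.
\]
Up to $t_*$, the auxiliary run is therefore a solution of the original loop with admissible noises, and it extends to a run of that loop. Hence $|e_i^{(m-1)}|\leq K<k+1$ on $[t_0,t_*]$ and $|u_i|\leq U$ on $[t_0,t_*)$. By continuity, $t_*$ is the right endpoint of $I$. The auxiliary loop thus satisfies (H), and Step (ii) of the proof of Theorem~\ref{thm:lower} applies.
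\end{IEEEproof}

\begin{remark}
For $m=2$, Theorem~\ref{thm:high} concerns velocity matching and bounds the ratio of the followers' inputs to the leader's acceleration. Applying Theorem~\ref{thm:upper} to $x_i^{(m-1)}$ attains the same order for this objective when $k\delta<E<(k+1)\delta$. It does not regulate the lower-order errors.
\end{remark}

\section{Examples}
This section shows that the bound of Theorem~\ref{thm:lower} disappears when any one of four features of the problem is removed. Throughout, $g_i=1$, $e_i(0)=0$, and $\sigma>0$ is arbitrary. Each example covers the plain runs of its modified model.

\subsection{Absolute Measurements}
Suppose that follower $i$ knows $x_0$, as it does once the estimator of \cite{FH} has converged, and measures $x_i$ with an error of at most $\delta$. It then has a signal $z_i$ within $\delta$ of $x_0-x_i$. Let
\[
u_i=\epsilon^{-1}(v+D)\sat(z_i/\sigma).
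\]
If $x_0-x_i>\delta+\sigma$, then $\dot x_i\geq v$, and the opposite case is symmetric. Hence $|x_0-x_i|\leq\delta+\sigma$ and $|e_i|\leq2\delta+2\sigma$. The input bound does not depend on $N$.

\subsection{Exact Relative Measurements}
If $\delta=0$, forward communication provides $z_i=y_1+\dots+y_i=x_0-x_i$. The preceding controller then gives $|e_i|\leq2\sigma$.

\subsection{Float Faults Only}
If $\epsilon=1$, let $u_i=(v+2iD)\sat(y_i/\sigma)$. The predecessor's speed is at most $v+(2i-1)D$. When $|e_i|>\delta+\sigma$, follower $i$ moves at least this fast in the correcting direction. Hence $|e_i|\leq\delta+\sigma$, with inputs that grow at most linearly in $N$.

\subsection{Backward Information}
Let $D=0$ and $\dot x_0=v$, and let follower $i$ also read $y_{i+1}$, with $y_{N+1}=0$. Take
\begin{gather*}
u_i=b\,\ramp(y_i/\sigma)\ramp(2-y_{i+1}/\sigma),\\
\epsilon b=Nv+2N^2v(\delta+\sigma)/\sigma.
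\end{gather*}
No agent moves backward. Follower $i$ stops if $e_i<-\delta$. For $i\geq2$, follower $i-1$ stops if $e_i>\delta+2\sigma$. Thus $e_i\geq-\delta$ for all $i$, and $e_i\leq\delta+2\sigma$ for $i\geq2$.

While $e_1\geq\delta+\sigma$, the last follower with $y_i\geq\sigma$ has input $b$. The sum $W=\sum_i(x_0-x_i)$ then satisfies $\dot W\leq Nv-\epsilon b$. At the start of such an excursion, $W\leq N^2(\delta+2\sigma)$, and $W\geq-N^2\delta$ always holds. The excursion therefore lasts at most $\sigma/v$. Since $\dot e_1\leq v$, we obtain $e_1\leq\delta+2\sigma$. Every tolerance $E>\delta$ is thus attained with inputs of order $N^2$.

\section{Conclusion}
We determined the input cost of formation tracking for a directed chain of single integrators with time-varying loss of effectiveness and noisy gap measurements. For a fixed tolerance strictly between $k$ and $k+1$ times the noise bound, with $k\geq1$, the optimal amplitude is $\exp(\Theta(N^{1/k}))$. On deep directed networks, the absolute measurements in the architecture of \cite{FH} therefore cannot be replaced by noisy relative ones at polynomial input cost, whatever is communicated along the edges. The lower bound allows faults and noise to change arbitrarily fast. The cost under rate bounds on these signals, and the exact order at integer values of $E/\delta$, remain open.

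\end{document}
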